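\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\TB}{\mathcal{B}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}
\newcommand{\pin}{\mathrm{in}}
\newcommand{\pout}{\mathrm{out}}

\begin{document}

\title{Parameter Synthesis for Timed Automata with One Rational Parameter: Solvable with Two Clocks, Unsolvable with One Parametric and Two Concrete Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the {\em feasible region} of a dense-time parametric timed automaton (PTA), that is, the set of parameter valuations under which a given location is reachable. If the parameters are integers and only one clock is compared with them, emptiness of this region is decidable, however many other ({\em concrete}) clocks there are. For rational parameters, Miller showed in 2000 that three concrete clocks make it undecidable, which left the cases of one and two concrete clocks open. We obtain four results for PTAs with linear constraints: i) one parametric and two concrete clocks define every effectively open subset of the open unit cube, up to valuations with a rational coordinate, so that in a bounded box every PTA agrees with such a three-clock PTA at almost all real valuations; ii) emptiness is undecidable for these three clocks and a single rational parameter $p$, even if two of the clocks only tick periodically, with periods $p$ and $1$; iii) with two clocks and one rational parameter, the feasible region is a computable regular set of Stern--Brocot words; and iv) together with a recent theorem of Tan and Wang, these results settle the decidability of emptiness for all numbers of parametric clocks, concrete clocks and rational parameters.
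\end{abstract}

\section{Introduction}
\label{sec:intro}
Many real-time systems consist of periodic activities that are not synchronized with each other. Take, for example, a device in which a bus offers one slot per time unit, a sensor produces a reading every $p$ time units, and a supervisor with a single timer watches both. The designer has to choose $p$ so that the supervisor never enters an error state. There is no reason for $p$ to be a whole number of bus cycles.

For a fixed rational $p$, such a system is a {\em timed automaton} (TA) and can be verified automatically \cite{AD94}. When $p$ is still to be chosen, it is a {\em parametric timed automaton} (PTA) \cite{AHV93}. The {\em synthesis problem} asks for the set of all parameter valuations under which a property holds. This set is called the {\em feasible region}.

\subsection{Decidable parametric timed automata}
Even emptiness of the feasible region is undecidable in general \cite{AHV93}. One way to recover decidability is to separate lower-bound from upper-bound parameters \cite{HRSV02}. Another is to limit the number of {\em parametric} clocks, which are the clocks compared with parameters. The other clocks are called {\em concrete}. For integer parameters, one parametric clock gives decidability with any number of concrete clocks \cite{AHV93,BBLS15}.

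Dai, Liu, Liu and Chen \cite{DLLC18} call a PTA with one parametric clock and one parameter a {\em one-one PTA}. They address its synthesis problem for an integer parameter, and their first step is to remove the concrete clocks. We ask what the concrete clocks can do when the parameter is rational or real, as it is in the example above.

\subsection{Our contribution}
Our main result (Theorem~\ref{th:main}) is that two concrete clocks already give one parametric clock the power of a general PTA, on bounded domains and outside a set of measure zero. For every effectively open set $U\subseteq(0,1)^m$ we construct such a PTA whose feasible region is contained in $U$ and contains all points of $U$ with irrational coordinates. The difficulty is that only one real number is available as permanent memory, because one clock serves as a reference and another must move in order to use the parameters. We store two counters as the distances between three digits of this number, in a numeration system given by the continued fraction of a parameter. The digits lie at arbitrarily small scales. A finite control can nevertheless find and move them, by observing the parities of return times to nested intervals.

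That construction compares the parametric clock with both $p$ and $1-p$. In the second part we show that undecidability needs only comparisons with $p$ and with $1$ (Theorem~\ref{th:periodic}). The automaton is deterministic, and it has the form of the example: two periodic clocks and one timer.

In the third part we show that no clock can be spared. For two clocks and one rational parameter, we compute the feasible region as a finite automaton that reads the Stern--Brocot word of the parameter (Theorem~\ref{th:regular}).

Combining these results with \cite{TW26} gives Table~\ref{tab:class} (Theorem~\ref{th:class}). In contrast to the integer case, it does not matter how many of the clocks are parametric, as long as one is.

\begin{table}[h]
\centering
\caption{Emptiness in dense time, with rational parameters, linear constraints and at least one parametric clock}
\label{tab:class}
\begin{tabular}{c|c|c}
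Clocks in total & One parameter & Two or more\\ \hline
$1$ & decidable \cite{Miller00} & decidable \cite{Miller00}\\
$2$ & decidable (Thm.~\ref{th:regular}) & undecidable (via \cite{TW26})\\
$\ge 3$ & undecidable (Thm.~\ref{th:periodic}) & undecidable
\end{tabular}
\end{table}

\subsection{Related work}
Alur, Henzinger and Vardi \cite{AHV93} prove that emptiness is undecidable with three parametric clocks and decidable, in discrete time, with one. The work in \cite{BBLS15} extends the latter result to dense time with integer parameters, and shows that one integer parameter suffices for the former. Two parametric clocks with one integer parameter are treated in \cite{BO14,GH21}. Synthesis for one parametric clock and many parameters in discrete time is studied in \cite{DCL18}.

The closest earlier result is due to Miller \cite{Miller00}. He proves undecidability for one rational parameter, either with three parametric clocks or with one parametric and three concrete clocks, and also for TAs with an irrational constant. In his encoding each counter occupies a clock of its own. The survey \cite[Table~2]{Andre19} lists as open the rational cases of one parametric clock with one or two concrete clocks, and of two parametric clocks with at most one concrete clock. Tan and Wang \cite{TW26} recently proved undecidability for two clocks and two integer parameters, using interval exchanges to verify a witness stored in the parameters. A short translation, given in Section~\ref{sec:class}, makes their theorem cover these open cases when there are at least two parameters. It does not cover one parameter. A three-clock threshold for a different model, TAs with additive constraints, is established in \cite{KLR26}.

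We use several known ideas. Keeping a value in a clock by resetting it periodically is the wrapping technique of \cite{HKPV98,Miller00}. Lemma~\ref{lem:return} is Slater's theorem on return times \cite{Slater67}, and our digits are a variant of Ostrowski's \cite{Ostrowski22}. Replacing two clocks by their difference follows \cite{AHV93,HOW12,BO14}. Lemma~\ref{lem:rot} applies Rauzy induction \cite{Rauzy79}. Automata that read continued fractions are used in \cite{HMO22} to decide properties of Sturmian words.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:periodic} treats two periodic clocks with one timer. Section~\ref{sec:two} solves synthesis for two clocks and one parameter, and completes the classification. Section~\ref{sec:con} concludes.

\section{Parametric Timed Automata}
\label{sec:pre}

\subsection{Preliminaries}
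Clocks and parameters take non-negative real values. A {\em linear expression} over parameters $p_1,\ldots,p_m$ is a term $c_0+c_1p_1+\cdots+c_mp_m$ with integer coefficients. An {\em atomic constraint} is $x\sim e$ or $x-y\sim e$, where $x,y$ are clocks, $e$ is a linear expression and ${\sim}\in\{<,\le,=,\ge,>\}$. A {\em constraint} is a finite conjunction of atomic constraints. When a valuation is fixed, we use the name of a parameter for its value.

A valuation is {\em generic} if $1,p_1,\ldots,p_m$ are linearly independent over $\QQ$. Almost all valuations are generic, and for $m=1$ generic means irrational. A set is {\em effectively open} if it is the union of a recursively enumerable family of open boxes with rational corners. It is given by a machine that enumerates the boxes.

\begin{definition}[Word of a pair]
Let $(\alpha_0,\beta_0)$ be a pair of positive reals. If $\alpha_k>\beta_k$, put $w_k=\la$ and $(\alpha_{k+1},\beta_{k+1})=(\alpha_k-\beta_k,\beta_k)$. If $\alpha_k<\beta_k$, put $w_k=\lb$ and $(\alpha_{k+1},\beta_{k+1})=(\alpha_k,\beta_k-\alpha_k)$. If $\alpha_k=\beta_k$, stop. We write $W(\alpha_0,\beta_0)=w_0w_1\cdots$.
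\end{definition}

This is Euclid's algorithm, and we use its standard properties \cite{GKP94}. The map $p\mapsto W(p,1)$ is a bijection from the positive rationals to $\{\la,\lb\}^*$, and $W(p,1)$ is the {\em Stern--Brocot word} of $p$. If $\alpha_0/\beta_0$ is irrational, both letters occur infinitely often and $\alpha_k,\beta_k$ tend to $0$.

\subsection{Parametric timed automata and their semantics}
\begin{definition}[PTA]
A PTA $\TA$ has finitely many locations, among them an initial location and a target $q_f$. Each location has a constraint, its invariant. Each of the finitely many edges has a constraint, its guard, and a set of clocks to be reset to $0$.

The PTA has {\em type} $(n_p,n_c,m)$ if it has at most $n_p+n_c$ clocks and at most $m$ parameters, and at most $n_p$ of its clocks occur in an atomic constraint together with a parameter.
\end{definition}

Under a valuation $\gamma$, a {\em run} starts in the initial location with all clocks at $0$. It alternates delays, which add the same non-negative real to all clocks, with edges whose guards hold. The invariant of the current location must hold throughout. The {\em feasible region} $\Gamma(\TA)$ is the set of valuations under which some run reaches $q_f$.

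This is the region for the property $\exists\Diamond q_f$. A property $\exists\Diamond\phi$ as in \cite{DLLC18} reduces to it by adding edges that test $\phi$, provided the constraints of $\phi$ are counted in the type. The region for $\forall\Box\phi$ is the complement of that for $\exists\Diamond\neg\phi$.

\subsection{Two problems for PTA}
\begin{problem}[Synthesis]
Given $\TA$, compute a representation of $\Gamma(\TA)\cap\QQ^m$ for which membership and emptiness are decidable.
\end{problem}

\begin{problem}[Emptiness]
Given $\TA$, decide whether $\Gamma(\TA)\cap\QQ^m$ is empty.
\end{problem}

By the following standard fact, emptiness is the same problem over the rationals and over the reals. A {\em polyhedron} is the solution set of finitely many strict or non-strict linear inequalities with rational coefficients.

\begin{lemma}
\label{lem:poly}
$\Gamma(\TA)$ is the union of a recursively enumerable family of polyhedra. If it is not empty, it contains a rational point.
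\end{lemma}
\begin{proof}
A path to $q_f$ is executable exactly when its delays and the parameters satisfy a finite system of linear inequalities. Eliminating the delays gives a polyhedron. A non-empty polyhedron has a rational point.
\end{proof}

\section{Feasible regions of PTA with one parametric clock and two concrete clocks}
\label{sec:main}

\begin{theorem}[Universality of three clocks]
\label{th:main}
Given an effectively open set $U\subseteq(0,1)^m$, one can construct a PTA $\TA$ of type $(1,2,m)$ such that
\[U\cap(\mathbb{R}\setminus\QQ)^m\ \subseteq\ \Gamma(\TA)\ \subseteq\ U .\]
The PTA has no invariants and no constraints on clock differences. Its only expressions are $0$, $1$, $p_j$ and $1-p_j$.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item We use the three clocks to run programs that move a head around a circle and carry one marker.
\item We show that a program which recognizes an interval ending at the marker also recognizes a certain smaller interval, and can change the first length without changing the second.
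\item We store two counters in a chain of such intervals.
\item We add one interval to the chain in order to read the parameters, and then enumerate $U$.
\end{enumerate}

\subsection{Reducing clocks to a head and a marker}
We represent the circle by $(0,1]$. For $p\in(0,1)$ let $R_p(s)=s+p-c$, where the {\em carry} $c\in\{0,1\}$ is chosen so that the result lies in $(0,1]$.

\begin{definition}[Marker program]
A marker program has a finite control, parameters in $(0,1)$, and two variables in $(0,1]$, the {\em head} $\xi$ and the {\em marker} $d$. Both are initially $1$. The program can test whether $\xi\le d$, assign $\xi:=d$ or $d:=\xi$, accept, and abort. For each parameter $p$ it can apply $R_p$ or $R_p^{-1}$ to $\xi$, and it then learns the carry of the step that is made or undone.
\end{definition}

\begin{lemma}
\label{lem:impl}
For every marker program one can construct a PTA, of the form stated in Theorem~\ref{th:main}, whose feasible region is the set of valuations accepted by the program.
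\end{lemma}
\begin{proof}
The clocks are $x,y,z$, and only $x$ is parametric. Between instructions we maintain $(x,y,z)=(1-\xi,0,1-d)$. The PTA first checks $x<p_j$ when $x=0$ and $x>p_j$ when $x=1$, for all $j$, and resets all clocks. This ensures $0<p_j<1$ and $\xi=d=1$.

Let $X_e$ be an edge with guard $x=e$ that resets $x$. Let $Y$ and $Z$ be edges with guards $y=1$ and $z=1$ that reset $y$ and $z$, respectively. Measured from the start of an instruction, $X_1$, $Z$ and $Y$ are enabled at times $\xi$, $d$ and $1$. Additional guards are written in brackets.

The path $X_1ZY$ is executable exactly when $\xi\le d$, and $Z[x<1]\,X_1Y$ exactly when $\xi>d$. Both preserve $\xi$ and $d$. For $d:=\xi$, reset $x$ and $z$ when $x=1$, and take $Y$. For $\xi:=d$, reset them when $z=1$, and take $Y$.

To apply $R_e$ for $e\in\{p_j,1-p_j\}$, use the paths
\[X_1\,X_e\,Y\qquad\text{and}\qquad X_1\,Y[x<e]\,X_e\,Y,\]
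with one edge $Z$ inserted, in all possible ways, before the first $Y$ and between the two edges $Y$. A path of the first kind is executable exactly when $\xi+e\le1$, and it gives the head position $\xi+e$. A path of the second kind is executable exactly when $\xi+e>1$, and it gives $\xi+e-1$. Finally, $R_p^{-1}=R_{1-p}$, and a step of $R_{1-p}$ with carry $c$ undoes a step of $R_p$ with carry $1-c$.
\end{proof}

\subsection{First returns to an interval}
Fix a parameter $p$. A trip of $n\ge1$ steps of $R_p$ with total carry $c$ has {\em vector} $(n,c)$ and {\em displacement} $\delta(n,c)=np-c$. Its {\em parity} is the vector modulo $2$, which a finite control can record. A backward trip is given the vector of the forward trip that it undoes.

\begin{lemma}[cf.~\cite{Slater67}]
\label{lem:return}
Let $u,v$ be a basis of $\ZZ^2$ with positive first coordinates, $\delta(u)=\alpha>0$ and $\delta(v)=-\beta\le0$. Let $J=(h,h+\ell]\subseteq(0,1]$ with $\max(\alpha,\beta)\le\ell\le\alpha+\beta$. Then the first-return map $T$ of $R_p$ to $J$ is a bijection. The vector of the return that leaves $h+s\in J$ is
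\[u\ \text{ if } s\le\ell-\alpha,\quad v\ \text{ if } s>\beta,\quad u+v\ \text{ otherwise.}\]
The vector of the return that arrives at $h+s\in J$ is
\[u\ \text{ if } s>\alpha,\quad v\ \text{ if } s\le\ell-\beta,\quad u+v\ \text{ otherwise.}\]
The vectors $u$, $v$ and $u+v$ have different parities.
\end{lemma}
\begin{proof}
A vector $iu+jv$ with positive first coordinate belongs to a trip from $h+s$ to $J$ exactly when $0<s+i\alpha-j\beta\le\ell$. If $i$ and $j$ had opposite signs, then $|i\alpha-j\beta|\ge\alpha+\beta\ge\ell$, which is impossible. Hence $i,j\ge0$. The case $j=0$ requires $s\le\ell-\alpha$, and then $u$ qualifies. The case $i=0$ requires $s>\beta$, and then $v$ qualifies. These two conditions exclude each other. If neither holds, then $s+\alpha-\beta\in(\ell-\beta,\alpha]$, so $u+v$ qualifies. In each case the stated vector has the least first coordinate among the candidates. The three images $(\alpha,\ell]$, $(0,\ell-\beta]$ and $(\ell-\beta,\alpha]$ partition $(0,\ell]$, which gives the second list. The last claim holds because $u,v$ remain a basis modulo $2$.
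\end{proof}

Now run Euclid's algorithm from $(\alpha_0,\beta_0)=(p,1-p)$. Each pair $(\alpha_k,\beta_k)$ comes with a basis as in Lemma~\ref{lem:return}. Indeed, start from $u=(1,0)$ and $v=(1,1)$, replace $u$ by $u+v$ at a letter $\la$, and replace $v$ by $u+v$ at a letter $\lb$. Put
\[M_k=\max(\alpha_k,\beta_k),\quad g_k=\min(\alpha_k,\beta_k),\quad M_{-1}=1 .\]
Then $M_k+g_k=M_{k-1}$.

\begin{definition}[Index and derived interval]
An interval $J=(h,h+\ell]\subseteq(0,1]$ has {\em index} $k$ with respect to $p$ if $w_k$ is defined and $M_k<\ell\le M_{k-1}$. Its {\em letter} is then $w_k$, and its {\em derived interval} is $J'=(h+M_k,h+\ell]$. The length $\rho=\ell-M_k$ of $J'$ lies in $(0,g_k]$.
\end{definition}

If $p$ is irrational, every interval has an index. If $p$ is rational with reduced denominator $N$, the last pair is $(1/N,1/N)$, and the intervals without an index are those with $\ell\le2/N$.

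A {\em test} for $J$ is a subroutine that, from any head position, terminates, reports whether $\xi\in J$, and leaves $\xi$ and $d$ as they were.

\begin{lemma}
\label{lem:ops}
Let $J=(h,d]$ end at the marker. Using a test for $J$, a marker program can {\em probe} $J$, that is, determine whether $J$ has an index with respect to $p$ and, if so, its letter. If $J$ has index $k$, the program then has a test for $J'$, valid until the marker moves, and it can perform the following operations.
\begin{itemize}
\item \op{Advance}: if $\rho>g_{k+1}$, report that $J$ is {\em blocked}. Otherwise move the marker to $h+M_{k+1}+\rho$.
\item \op{Strip}: move the marker to $h+\rho$.
\item \op{Shrink}: move the marker to $d-\beta_k$.
\end{itemize}
All these subroutines terminate, and they move the marker only to points of $J$. Their code does not depend on the value of $p$ or on $h$, $d$ and $k$.
\end{lemma}
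\begin{proof}
When $\xi\in J$, the program applies $T$ or $T^{-1}$ by stepping forwards or backwards until the test succeeds. This terminates, by Lemma~\ref{lem:return} if $p$ is irrational and by periodicity otherwise. To probe $J$, the program records the parities $f_1,f_2,f_3$ of the first three forward returns from $d$ and the parities $b_1,b_2,b_3$ of the first three backward returns from $d$. We describe points of $J$ by their distance from $h$, and identify vectors with their parities.

Suppose that $\max(\alpha,\beta)<\ell\le\alpha+\beta$ for a pair $(\alpha,\beta)$ of the algorithm, with basis $u,v$. Lemma~\ref{lem:return} gives $f_1=v$, $T(\ell)=\ell-\beta$, $b_1=u$ and $T^{-1}(\ell)=\ell-\alpha$. Applying it again, we find
\[f_2\ne b_1\iff\alpha>\beta,\qquad b_2\ne f_1\iff\alpha<\beta .\]
The only remaining case is that $p$ is rational and $\ell\le1/N$. Then $T$ is the identity and all six parities agree. So in all cases $J$ has an index exactly when $f_2\ne b_1$ or $b_2\ne f_1$, and the condition that holds gives the letter.

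Let $J$ have index $k$. By Lemma~\ref{lem:return}, a point of $J$ lies in $J'$ exactly when its forward return has parity $f_1$ and its backward return has parity $b_1$. To test for $J'$, the program tests for $J$ and, on success, applies $T,T^{-1},T^{-1},T$. This reveals both parities and restores the head.

\op{Shrink} moves the marker to $T(\ell)$. For the other operations, assume $\alpha>\beta$. The opposite case follows by exchanging $T$ with $T^{-1}$, $\alpha$ with $\beta$, and $u$ with $v$. We have $\rho=\ell-\alpha\le\beta$ and
\[T^{-1}(\ell)=\rho,\quad T^{-2}(\ell)=\rho+\beta,\quad T(\ell)=\rho+(\alpha-\beta).\]
\op{Strip} uses the first of these points. For \op{Advance}, note that the next pair is $(\alpha-\beta,\beta)$, and that $b_3$ belongs to the return arriving at $\rho+\beta$. Thus $b_3=u$ exactly when $\rho>\alpha-\beta$. As $\rho\le\beta$, this is equivalent to $\rho>g_{k+1}$. Further, $b_3=v$ exactly when $\beta\le\alpha-\beta$, and then $T(\ell)=M_{k+1}+\rho$. In the remaining case $\beta>\alpha-\beta$, and $T^{-2}(\ell)=M_{k+1}+\rho$.
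\end{proof}

\subsection{Storing two counters in the marker}
\label{sec:counters}
We work with a chain $J_1\supset J_2\supset J_3\supset J_4$, in which each interval is derived from the previous one with respect to $p_1$. There are two modes. In the {\em closed} mode, $J_1=(0,d]$. In the {\em open} mode there is a further interval $J_0=(0,d]$, and $J_1$ is derived from it with respect to some parameter $p_j$. We call $J_i$ {\em level} $i$, and write $\ell_i$ for its length and $k_i$ for its index.

The comparison $\xi\le d$ is a test for the outermost level. Initially and after each operation, the program probes the levels from the outside inwards, and obtains a test for each of them from Lemma~\ref{lem:ops}. It aborts if a level has no index. There are at most five levels, so the nesting of subroutines is bounded and the control is finite.

The levels can be changed separately. If the marker moves to a point of $J_i$, it stays in the derived interval of each outer level. Hence the outer indices and the left endpoint of $J_i$ do not change. A successful \op{Advance} at level $i$ gives that level the length $M_{k_i+1}+\ell_{i+1}$, where $0<\ell_{i+1}\le g_{k_i+1}$. Unless the program aborts, it therefore {\em increases $k_i$ by one and preserves all other indices and all inner lengths}.

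We now regard $k_1,k_2,k_3$ as three pointers into the word $W(p_1,1-p_1)=w_0w_1\cdots$.

\begin{lemma}
\label{lem:block}
Let $i\in\{1,2\}$, $k=k_i$ and $k'=k_{i+1}$. The factor $w_k\cdots w_{k'-1}$ contains both letters. Level $i$ is blocked exactly when $w_{k+1}\cdots w_{k'-1}$ does not contain both letters.
\end{lemma}
\begin{proof}
Let $\rho=\ell_{i+1}$. Then $M_{k'}<\rho\le M_{k'-1}$. Also $\rho\le g_k<M_k$, so $k'>k$. We claim, for $r\le k'$, that $\rho\le g_r$ exactly when $w_r\cdots w_{k'-1}$ contains both letters.

While the letter stays equal to $w_r$, the number $g_r$ remains the smaller member of the pair and is kept in the next pair. If the factor does not contain both letters, $g_r$ is therefore a member of $(\alpha_{k'},\beta_{k'})$, and $g_r\le M_{k'}<\rho$. Otherwise let $t\le k'-1$ be the first position after $r$ with $w_t\ne w_r$. Then $g_r$ is the larger member of $(\alpha_t,\beta_t)$, and $g_r=M_t\ge M_{k'-1}\ge\rho$.

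The lemma is the claim for $r=k$ and $r=k+1$.
\end{proof}

Divide the word into {\em blocks}, that is, maximal factors of equal letters. Let $n_i$ be the number of the block that contains $k_i$. Pointer $i$ is {\em at rest} if it is on the first position of its block. If pointer $i+1$ is at rest, Lemma~\ref{lem:block} gives $n_{i+1}\ge n_i+2$. When all three are at rest, the two counters are
\[c_1=n_2-n_1-2,\qquad c_2=n_3-n_2-2 .\]
They depend only on the length $\ell_1$.

\subsubsection*{Example 1}
Let $p_1=\theta=(\sqrt5-1)/2$. The word is $\la\lb\la\lb\cdots$ and $M_k=\theta^{k+1}$. Thus
\[\ell_1=\theta^{k_1+1}+\theta^{k_2+1}+\theta^{k_3+1}+\ell_4,\]
and $c_i=k_{i+1}-k_i-2$ measures the distance between two non-zero digits of $\ell_1$.

\medskip
For $i\in\{1,2,3\}$, the procedure $\op{Hop}_i$ repeats \op{Advance} at level $i$ until the letter of that level changes. Whenever the level is blocked, the procedure does the following and then continues:
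\begin{itemize}
\item for $i=3$, it applies \op{Shrink} at level $4$;
\item for $i=2$, it calls $\op{Hop}_3$;
\item for $i=1$, it calls $\op{Hop}_3$ and then $\op{Hop}_2$.
\end{itemize}

\begin{lemma}
\label{lem:count}
In either mode, a marker program can bring the pointers to rest with $c_1=c_2=0$. From then on it can increment a counter, and it can decrement a counter or report that it is zero. It also has an operation \op{Shift} that preserves the counters and increases $k_1$. None of these operations changes $k_0$.

For every valuation, an operation that completes has the stated effect. If all parameters are irrational, every operation completes.
\end{lemma}
\begin{proof}
A completed $\op{Hop}_3$ puts pointer $3$ at rest in the next block and does not move the other pointers.

Let $i\le2$, let the inner pointers be at rest, and let pointer $i$ be anywhere in its block. The second factor in Lemma~\ref{lem:block} consists of the remainder of block $n_i$ and of the blocks $n_i+1,\ldots,n_{i+1}-1$. So level $i$ is blocked exactly when $n_{i+1}=n_i+2$ and $k_i$ is the last position of its block. In that event $\op{Hop}_i$ moves every inner pointer one block forward, which unblocks level $i$. (For $i=1$, the inner call of $\op{Hop}_2$ is not blocked, because it follows $\op{Hop}_3$.) Hence $\op{Hop}_i$ puts pointer $i$ at rest in the next block. If $n_{i+1}=n_i+2$ held, it notices this and moves the inner pointers one block as well. Otherwise it moves no other pointer.

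The sequence $\op{Hop}_3\,\op{Hop}_2\,\op{Hop}_1$ therefore brings all pointers to rest. From a position of rest we have:
\begin{itemize}
\item $\op{Hop}_3$ increments $c_2$;
\item $\op{Hop}_3\,\op{Hop}_2$ increments $c_1$;
\item $\op{Hop}_1$ decrements $c_1$ or finds it zero;
\item $\op{Hop}_2\,\op{Hop}_1$ decrements $c_2$ or finds it zero;
\item $\op{Hop}_3\,\op{Hop}_2\,\op{Hop}_1$ is \op{Shift}.
\end{itemize}
In the first four cases the other counter is preserved. The initial values are removed by decrementing. The marker always moves within $J_1$, so $k_0$ is preserved.

If the parameters are irrational, no probe aborts and all blocks are finite. It remains to see that level $3$ does not stay blocked. While it is blocked, $\ell_4>g_{k_3+1}$. So $k_4$ is bounded, and each \op{Shrink} decreases $\ell_4$ by at least a fixed positive amount. This can happen only finitely often.
\end{proof}

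\subsection{Reading the parameters}
\begin{lemma}
\label{lem:read}
A marker program has the following operations, all of which preserve the counters. $\op{Open}_j$ passes from the closed mode to the open mode for $p_j$, with $k_0=0$. \op{Read} reports letter number $k_0$ of $W(p_j,1-p_j)$ and increments $k_0$. \op{Close} returns to the closed mode.

For every valuation, an operation that completes has the stated effect. If all parameters are irrational, every operation completes.
\end{lemma}
\begin{proof}
$\op{Open}_j$ repeats \op{Shift} until $d+p_j\le1$ and $d+1-p_j\le1$. The carries of one forward and one backward step from $d$ decide these conditions. It then moves the marker to the larger of the two points. To do so, it puts head and marker at $d+p_j$, takes two backward steps to the other point, and moves the marker there if the head is beyond it. The interval $J_0$ now has length $\max(p_j,1-p_j)+\rho$, where $\rho\le\min(p_j,1-p_j)$ is the old value of $d$. Unless the next probe aborts, $J_0$ has index $0$ and $\ell_1$ is unchanged.

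\op{Read} reports the letter of level $0$ and applies \op{Advance} to that level, calling \op{Shift} for as long as it is blocked. \op{Close} applies \op{Strip} at level $0$, which gives $d=\ell_1$.

For irrational parameters, repeated calls of \op{Shift} make $\ell_1\le M_{k_1-1}$ tend to $0$. Hence both loops terminate.
\end{proof}

\subsection{The proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Two counters simulate any number of counters, and hence any Turing machine \cite{Minsky67}. The operations of Lemma~\ref{lem:read} preserve the counters and report to the finite control, so they can be used between simulated steps.

The first $k$ letters of $W(p_j,1-p_j)$ determine the basis $u=(n,c)$, $v=(n',c')$ of the $k$th pair. They therefore determine an interval $(c/n,c'/n')$ that contains $p_j$. Its length is $1/(nn')\le1/(k+1)$, since $n+n'\ge k+2$.

For $k=1,2,\ldots$, the program reads the first $k$ letters for each parameter and computes the product of these intervals. It accepts if the product is contained in a box produced during the first $k$ steps of the enumeration of $U$.

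Completed operations are correct for every valuation, so every accepted valuation lies in $U$. If a point of $U$ has irrational coordinates, all operations complete, and the program accepts for large enough $k$. Lemma~\ref{lem:impl} turns the program into the required PTA.
\end{proof}

\begin{corollary}
\label{cor:reduce}
Given a PTA $\TB$ with $m$ parameters and any number of clocks, and an integer $N\ge1$, one can construct a PTA $\TA$ of type $(1,2,m)$ such that $\Gamma(\TA)\subseteq\Gamma(\TB)$ and the two regions contain the same generic valuations of $(0,N)^m$. On these valuations, the feasible regions of arbitrary PTAs, those of PTAs of type $(1,2,m)$, and the effectively open sets form the same class.
\end{corollary}
\begin{proof}
Theorem~\ref{th:main} holds for $U\subseteq(0,N)^m$ as well: apply it to $U/N$ and replace the constant $1$ by $N$. Now let $U$ be the union of the open rational boxes in $(0,N)^m$ that are contained in one of the polyhedra given by Lemma~\ref{lem:poly} for $\TB$. This is an effectively open subset of $\Gamma(\TB)$. A generic point of a polyhedron satisfies no non-trivial rational linear equation, so it is an interior point. Hence $U$ contains all generic points of $\Gamma(\TB)\cap(0,N)^m$. Both statements follow.
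\end{proof}

\begin{corollary}
\label{cor:volume}
No algorithm approximates the Lebesgue measure of $\Gamma(\TA)\cap(0,1)$ with error less than $1/2$ for all PTAs $\TA$ of type $(1,2,1)$.
\end{corollary}
\begin{proof}
Let $U$ be $(0,1)$ if a given machine halts and empty otherwise. The PTA of Theorem~\ref{th:main} has a feasible region of measure $1$ or $0$ accordingly.
\end{proof}

\section{The emptiness problem for one-one PTA with two periodic clocks}
\label{sec:periodic}

Theorem~\ref{th:main} already makes emptiness undecidable for type $(1,2,1)$. However, it uses the expression $1-p$, which is not available in the original syntax of \cite{AHV93}. We now do without it. The head will only move forwards, and will never jump to the marker. As in Example~1, let $\theta=(\sqrt5-1)/2$.

\begin{theorem}[Two periodic clocks and one timer]
\label{th:periodic}
Given a two-counter machine, one can construct a PTA $\TA$ with clocks $x,y,z$ and parameter $p$ such that $\theta\in\Gamma(\TA)$ if the machine halts from zero counters, and $\Gamma(\TA)=\emptyset$ otherwise. Moreover,
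\begin{itemize}
\item $\TA$ has no invariants, it compares $x$ only with $p$, and it compares $y$ and $z$ only with $1$;
\item at each stage of a run, at most one choice of the next edge and its time is possible;
\item along every run, $x$ is reset at the times $p,2p,3p,\ldots$ and $y$ at the times $1,2,3,\ldots$.
\end{itemize}
Hence emptiness is undecidable, and synthesis is unsolvable, for these one-one PTAs.
\end{theorem}

\subsection{The automaton}
There are three kinds of edges. A {\em tick} has guard $x=p\wedge y\le1\wedge z\le1$ and resets $x$. An edge $Z$ has guard $z=1\wedge x<p$ and resets $z$. An edge $Y$ has guard $y=1\wedge x<p$ and resets $y$. The control allows ticks at all times, and lets $Z$ and $Y$ alternate, beginning with $Z$. The guards force the run to take the earliest available event, and to take the tick first in case of a tie.

The edges $Y$ cut time into rounds $(n,n+1]$. The edge $Z$ occurs at the same position $d\in(0,1]$ in every round, and initially $d=1$. For $0<p<1$, the positions $\xi$ of successive ticks form an orbit of $R_p$. The carry of a step is the number of edges $Y$ between the two ticks. A tick precedes the edge $Z$ of its round exactly when $\xi\le d$. At such a tick the control may {\em store}: it resets $z$ as well and omits the edge $Z$ of this round. This assigns $d:=\xi$.

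\subsection{Encoding the counters}
Let $1/2<p<1$. Put $u_0=(1,0)$, $v_0=(1,1)$, $A_k=\delta(u_k)$ and $B_k=-\delta(v_k)$, where
\[u_{k+1}=u_k+v_k,\qquad v_{k+1}=v_k+\mu_ku_{k+1},\]
and $\mu_k=\lfloor B_k/A_{k+1}\rfloor$. By induction, $u_k,v_k$ is a basis with positive first coordinates, $0\le B_k<A_k$, and
\[A_{k+1}=A_k-B_k,\qquad B_k=\mu_kA_{k+1}+B_{k+1}.\]
For $p=\theta$ we have $A_k=\theta^{2k+1}$, $B_k=\theta^{2k+2}$ and $\mu_k=1$. As long as the numbers $\mu_k$ are odd, the parities of $u_k$ and $v_k$ are the same as for $\theta$. These parities depend only on $k$ modulo $3$.

\begin{definition}[Valid tuple]
A tuple $(k_1,k_2,k_3,k_4)$ of positive integers is {\em valid} if $\mu_j$ is odd for all $j\le k_4-2$, if $k_3\le k_4-2$, and if one of the following holds:
\[k_1<k_2<k_3,\quad k_1=k_2<k_3,\quad k_1+1<k_2=k_3 .\]
It is encoded by $d=A_{k_1}+A_{k_2}+A_{k_3}+A_{k_4}$. We say that level $i$ {\em collides} if $i\le2$ and $k_i=k_{i+1}$.
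\end{definition}

\begin{lemma}
\label{lem:step}
Suppose that a store has just been made, that $d$ encodes a valid tuple, and that the control knows the tuple modulo $3$. If level $i$ does not collide, the control can perform an operation $S_i$ that ends with a store and increments $k_i$. The operation $S_4$ also determines which levels collide, and whether $\mu_{k_4-1}$ is odd for the old value of $k_4$.
\end{lemma}
\begin{proof}
Let $\ell_i=A_{k_i}+\cdots+A_{k_4}$ and $J_i=(d-\ell_i,d]$. Since $\mu_j\ge1$ for $j\le k_4-2$, these $j$ satisfy
\[B_j\ge A_{j+1}+A_{j+2}+\cdots+A_{k_4-1}.\]
It follows that $\ell_{i+1}\le B_{k_i}$ for every level $i\le3$ that does not collide. To see this, bound $A_{k_4}$ by $A_{k_4-1}$ and, if $i=1$ and $k_2=k_3$, bound $A_{k_2}$ by $A_{k_2-1}$. The terms of $\ell_{i+1}$ are then bounded by distinct terms of the sum for $j=k_i$.

Consequently Lemma~\ref{lem:return} applies to each non-colliding level, including level $4$, with the basis $u_{k_i},v_{k_i}$. The first return from $d$ has vector $v_{k_i}$.

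If level $i$ collides and $k=k_i$, then level $i+1$ does not collide, so
\[A_k+B_k<\ell_i=2A_k+\ell_{i+2}\le2A_k+B_k .\]
The vector $v_k-u_k=v_{k-1}+(\mu_{k-1}-1)u_k$ has a positive first coordinate. So Lemma~\ref{lem:return} applies with the basis $u_k,v_k-u_k$, and the first return from $d$ has vector $v_k-u_k$.

In both cases, for $i\le3$, a return to $J_i$ lands in $J_{i+1}$ exactly when it has the parity of $u_{k_i}$. At the store the head is at $d$, which lies in all four intervals. From then on the control keeps, for each $i$, the parity of the trip since the last visit to $J_i$. It sees the visits to $J_1=(0,d]$ directly. By the criterion above it also recognizes the visits to $J_2$, $J_3$ and $J_4$ as they occur.

The operation $S_i$ stores at the first return to $J_i$. This subtracts $B_{k_i}$ from $d$, and so replaces $A_{k_i}$ by $A_{k_i+1}$.

The first returns to $J_1$ and $J_2$ occur no later than the first return to $J_4$. During $S_4$ their parities show which levels collide, because $v_k$ and $v_k-u_k$ differ modulo $2$. Finally, $S_4$ observes the parity of $v_{k_4}=v_{k_4-1}+\mu_{k_4-1}u_{k_4}$. The parities of $v_{k_4-1}$ and $u_{k_4}$ are known, and the latter is not zero. This determines $\mu_{k_4-1}$ modulo $2$.
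\end{proof}

\subsection{The proof of the theorem}
\begin{proof}[Proof of Theorem~\ref{th:periodic}]
The control first checks that tick $55$ precedes the $34$th edge $Y$ and that tick $89$ follows the $55$th edge $Y$. It aborts otherwise. The check means $55/89<p\le34/55$, which holds for $\theta$. In this range $\mu_0=\cdots=\mu_3=1$, and
\[u_1,\ldots,u_5=(2,1),\ (5,3),\ (13,8),\ (34,21),\ (89,55).\]
Thus $A_1+A_2+A_3+A_5=109p-67$, and this number lies in $(0,1)$. The control stores at tick $109$. Now $d$ encodes the valid tuple $(1,2,3,5)$.

We let $S_4$ abort if it finds $\mu_{k_4-1}$ even, so that it preserves validity. The counters are $c_i=k_{i+1}-k_i-1$ for $i=1,2$. They are initially zero, and the instructions are simulated as follows.
\begin{itemize}
\item To increment $c_2$, perform $S_4S_3$.
\item To increment $c_1$, perform $S_4S_3S_2$.
\item To decrement or test $c_1$, perform $S_1S_4$. If level $1$ collides, the counter was zero, and $S_4S_3S_2$ restores it.
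\item To decrement or test $c_2$, perform $S_2S_4$. If level $2$ collides, the counter was zero, and $S_4S_3$ restores it. In either case, finish with $S_1$, which restores $c_1$.
\end{itemize}
All intermediate tuples are valid, and no $S_i$ is applied to a colliding level. The target is entered when the machine halts.

For every $p$ the simulation is correct until it aborts. For $p=\theta$ it never aborts. By Lemma~\ref{lem:poly}, $\Gamma(\TA)$ therefore contains a rational number exactly when the machine halts.
\end{proof}

\section{Parameter synthesis of PTA with two clocks}
\label{sec:two}

\begin{theorem}[Synthesis for two clocks and one parameter]
\label{th:regular}
Let $\TA$ be a PTA with one parameter and at most two clocks, both of which may be parametric. Then
\[\{W(p,1)\mid p\in\Gamma(\TA)\cap\QQ,\ p>0\}\]
is a regular language, and a finite automaton for it can be computed.
\end{theorem}

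The value $p=0$ is decided by \cite{AD94}. So the theorem solves the synthesis problem for this class, for safety as well as for reachability. It also makes universality and inclusion of the rational feasible regions decidable.

The proof replaces the clocks by one register, and the register by a graph that is glued to itself along a rotation. Each step of Euclid's algorithm then acts on a finite description of that graph.

\subsection{Reducing two clocks to one register}
A {\em register system} has a finite control and one real register $D$, initially $0$. A transition from $D$ to $D'$ carries finitely many comparisons of $D$, $D'$, $D'-D$ and $0$ with linear expressions. The system accepts a valuation if it can reach its final state.

\begin{lemma}
\label{lem:reg}
For a two-clock PTA $\TA$ one can compute an integer $K\ge1$ and a register system that accepts $\Gamma(\TA)$, in which every transition requires $|D|,|D'|\le E$ and $|D'-D|\le2E$, where $E=K(1+p_1+\cdots+p_m)$.
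\end{lemma}
\begin{proof}
Add an edge from $q_f$ to a new target, resetting both clocks. Cut runs after each resetting edge. At a cut, the control remembers the location and which clocks have just been reset, and the register holds $D=x-y$. Since invariants are convex, a cycle without resets can be replaced by a delay. So only finitely many paths between consecutive cuts are needed.

Let $t_x,t_y$ be the times of the last resets before such a path, and let $t$ be the time of its last edge. The path imposes bounds on differences among $t_x$, $t_y$ and the times of its edges. Fourier--Motzkin elimination of the intermediate times leaves conditions on the parameters and bounds on $t_y-t_x$, $t-t_x$ and $t-t_y$. These differences are $D$, $D'$ and $D'-D$ if only $y$ is reset at time $t$. They are $D$, $D-D'$ and $-D'$ if only $x$ is reset. If both are reset, we also eliminate $t$ and require $D'=0$.

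Choose $K$ so that $E$ exceeds the absolute value of every expression of $\TA$. All values $D\ge E$ allow the same continuations, because $x$ and $x-y$ then exceed every expression until $x$ is reset. The values $D\le-E$ are symmetric. We may therefore truncate $D'$ to $[-E,E]$. Eliminating the untruncated value again gives transitions of the required form.
\end{proof}

\subsection{Rotation systems}
For $\alpha,\beta>0$ let $F=(-\beta,\alpha]$. An {\em order graph} over $F$ has two vertices $\mathit{start}$ and $\mathit{accept}$, and vertices $(q,s)\in V\times F$ for a finite set $V$. Whether there is an edge from $(q,s)$ to $(q',s')$ depends only on $q$, $q'$ and the relative order of $s,s',0,\max F$. The same applies to edges at the two special vertices.

An order graph is thus described by a {\em table} that does not mention $\alpha$ or $\beta$. For fixed $V$ there are finitely many tables. By quantifier elimination for dense orders, the composition of two relations given by tables has a computable table. Iterating until nothing changes, we obtain a table for the reachability relation.

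\begin{definition}[Rotation system]
A rotation system is a table with $V=\Pi\times\{\pin,\pout\}$, for a finite set $\Pi$ of {\em ports}. Given $(\alpha,\beta)$, let $R(s)=s+\alpha$ for $s\le0$ and $R(s)=s-\beta$ for $s>0$. Add to the order graph {\em links}, in both directions, between $(\pi,\pout,s)$ and $(\pi,\pin,R(s))$. The system {\em accepts} $(\alpha,\beta)$ if there is then a path from $\mathit{start}$ to $\mathit{accept}$.
\end{definition}

\begin{lemma}
\label{lem:rot}
For a rotation system one can compute a finite automaton that, for rational $\alpha/\beta$, accepts $W(\alpha,\beta)$ exactly when the system accepts $(\alpha,\beta)$.
\end{lemma}
\begin{proof}
The states are the tables with the given set of ports.

Let $\alpha>\beta$ and $F'=(-\beta,\alpha-\beta]$. The points of $F\setminus F'$ are the points $s+\alpha$ with $s\in(-\beta,0]$. Name such a point $\hat s$. These points lie above $F'$, they are ordered like their names, and $\max F=\hat0$. So the graph becomes an order graph over $F'$ with two copies of $V$, in which the unused vertices are isolated. The links at $s\le0$ join $s$ to $\hat s$, and can be added to this order graph. The remaining links join $s\in F'$ to $s-\beta$ for $s>0$, and $\hat s$ to $s+\alpha-\beta$ for $s\le0$.

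Take as the new out-vertex at $s\in F'$ the old one at $s$ if $s>0$, and the old one at $\hat s$ otherwise. Keep the in-vertices over $F'$. The remaining links are then exactly the links for $(\alpha-\beta,\beta)$. Restrict the reachability relation of the enlarged order graph to these vertices and the two special ones. The resulting table depends only on the old table. It accepts $(\alpha-\beta,\beta)$ exactly when the old one accepts $(\alpha,\beta)$. This defines the transition on $\la$.

For $\alpha<\beta$, take $F'=(\alpha-\beta,\alpha]$ and $\hat s=s-\beta$ for $s\in(0,\alpha]$. These points lie below $F'$. Add the links at $s>0$ to the order graph, and take the new out-vertex at $\hat s$ for $s>0$ and at $s$ otherwise. The remaining links are those for $(\alpha,\beta-\alpha)$, and we obtain the transition on $\lb$ in the same way.

For $\alpha=\beta$, the map $R$ exchanges $s$ and $\hat s=s+\alpha$ for $s\in(-\beta,0]$. All edges and links are then determined by the order of $(-\beta,0]$. So acceptance can be computed from the table, which defines the final states.
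\end{proof}

\subsection{The proof of the synthesis theorem}
\begin{proof}[Proof of Theorem~\ref{th:regular}]
We start from the system of Lemma~\ref{lem:reg}.

\smallskip
\noindent{\em Step 1: fixing a prefix.}
Consider the expressions of the system and their pairwise differences. Choose $H$ larger than the length of $W(r,1)$ for every positive root $r$ of a non-zero expression among them. The finitely many $p$ whose words have length at most $H$ are decided individually \cite{AD94}.

For the other values of $p$, fix the prefix $\sigma$ of length $H$, and let $(\alpha,\beta)$ be the pair reached after it. We assume $\alpha>\beta$, as the opposite case follows by exchanging $\alpha$ with $\beta$ and $\la$ with $\lb$ below. Each expression considered is now $i\alpha+j\beta$, with integers $i,j$ determined by $\sigma$. By the choice of $H$, the integers $i$ and $j$ do not have opposite signs. Hence the conditions on $p$ alone have fixed truth values. The permitted values of $D'-D$ form the empty set or an interval with fixed endpoints $e$ and $e+i\alpha+j\beta$, where $i,j\ge0$.

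Each transition can therefore be replaced by finitely many fixed sequences of the following instructions: add $\pm\alpha$ or $\pm\beta$; add an arbitrary number from $(0,\alpha)$ or from $(0,\beta)$; test the sign of $D$. To compare $D$ with an expression, we subtract it, test the sign and add it back. Throughout, $|D|/\alpha$ has a computable bound.

\smallskip
\noindent{\em Step 2: reducing the register modulo $\alpha$.}
Write $D=j\alpha+t$ with $t\in(0,\alpha]$, and keep $j$ in the control. Initially $t=\alpha$. The following instructions on $t$ suffice:
\begin{enumerate}
\item move up or down by $\beta$, or by an arbitrary number from $(0,\beta)$, provided the result is in $(0,\alpha]$;
\item {\em wrap} from $t\in(\alpha-\beta,\alpha]$ to $t+\beta-\alpha$, or back;
\item test whether $t=\alpha$.
\end{enumerate}
Indeed, the sign of $D$ is determined by $j$ and the test. Adding a number from $(0,\alpha)$ leads to any $(j,t')$ with $t'>t$ or any $(j+1,t')$ with $t'<t$, and this is done by repeating small moves. An addition from $(0,\beta)$ that changes $j$ is a wrap followed by a small downward move.

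\smallskip
\noindent{\em Step 3: constructing a rotation system.}
Write $\alpha=n\beta+\eta$ with $n\ge1$ and $0<\eta\le\beta$. Suppose first that $\eta<\beta$, so that
\[W(p,1)=\sigma\,\la^n\,\lb\,W(\eta,\beta-\eta).\]
Write $t=\eta+i\beta+s$ with $s\in F=(-\eta,\beta-\eta]$. The {\em cell} $i$ ranges from $0$ to $n$, and $s\le0$ in cell $n$. A move by $\pm\beta$ changes the cell and keeps $s$. A small upward move leads to $(i,s')$ with $s'>s$ or to $(i+1,s')$ with $s'<s$, and downward moves are the reverse. The condition $t=\alpha$ is $(i,s)=(n,0)$. So, without the wraps, the configuration graph is an order graph over $F$. We join $\mathit{start}$ to the initial configuration, and the final configurations to $\mathit{accept}$.

A wrap sends $(n,s)$ to $(0,s+\beta-\eta)$ for $s\le0$, and $(n-1,s)$ to $(0,s-\eta)$ for $s>0$. On $s$ this is the map $R$ for the pair $(\beta-\eta,\eta)$. Give each wrap instruction its own port. Connect its out-vertices to cells $n$ and $n-1$ and its in-vertices to cell $0$, with edges oriented in the direction of the instruction. Restrict the reachability relation of this order graph to the ports and the special vertices. We obtain a rotation system $\tau_n$ that accepts $(\beta-\eta,\eta)$ exactly when $p\in\Gamma(\TA)$.

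\smallskip
\noindent{\em Step 4: periodicity in $n$.}
For $i\le n-2$, consider the order graph induced by cells $0,\ldots,i$, the in-vertices and $\mathit{accept}$. Let $\kappa_i$ be the table of its reachability relation, restricted to cell $i$, the in-vertices and $\mathit{accept}$. Edges between cells join only neighbours, and they follow the same pattern everywhere. Hence $\kappa_i$ does not depend on $n$, the table $\kappa_{i+1}$ is a fixed computable function of $\kappa_i$, and for $n\ge2$ the table $\tau_n$ is a fixed computable function of $\kappa_{n-2}$. As there are finitely many tables, the sequence $(\tau_n)$ is ultimately periodic, with computable threshold and period.

If $\eta=\beta$, then $W(p,1)=\sigma\la^n$. In this case $F=(-\beta,0]$ and the wraps preserve $s$, so the links are themselves determined by the order. The same argument shows that acceptance is a computable, ultimately periodic function of $n$.

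Finally, $W(\eta,\beta-\eta)$ is $W(\beta-\eta,\eta)$ with the letters exchanged. By Lemma~\ref{lem:rot}, the feasible words that begin with $\sigma\la$ thus form a finite union of languages $\sigma L_1$ and $\sigma L_1\lb L_2$, with computable regular languages $L_1\subseteq\la^+$ and $L_2$. Taking the union over all prefixes completes the proof.
\end{proof}

\subsection{The classification}
\label{sec:class}
We use the following result of Tan and Wang \cite[Theorem~1 and Section~2.2]{TW26}: given a dense-time PTA with two clocks and two parameters, it is undecidable whether its feasible region contains a point of $\NN^2$.

\begin{theorem}
\label{th:class}
Let $n_p,m\ge1$ and $n_c\ge0$. For dense-time PTAs of type $(n_p,n_c,m)$ with linear constraints and rational or real parameters, emptiness is decidable if and only if either $n_p+n_c=1$, or $n_p+n_c=2$ and $m=1$.
\end{theorem}
\begin{proof}
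The case of one clock is known \cite{Miller00}. It also follows from Lemma~\ref{lem:reg}: add a second clock that is always reset with the first, so that $D$ is constantly $0$ and only simple paths of the register system matter. Theorem~\ref{th:regular} covers two clocks and one parameter, and Theorem~\ref{th:periodic} covers three or more clocks. It remains to prove undecidability for type $(1,1,2)$.

Take a two-clock PTA with parameters $P,Q$ and its register system. We scale the register by $1/(1+P+Q)$. That is, we replace each expression $c_0+c_1P+c_2Q$ by
\[c_0p_1+c_1p_2+c_2(1-p_1-p_2).\]
The register now stays in $[-K,K]$. We put a check in front of the system. It adds $p_1$ any number of times, tests $D=p_2$, adds $p_1$ at least once more, tests $D=1$, and subtracts $1$. The check can be passed exactly when $p_1=1/(1+P+Q)$ and $p_2=Pp_1$ for some $P,Q\in\NN$. So the new system accepts some valuation exactly when the given PTA has a feasible point in $\NN^2$.

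We simulate this system with a parametric clock $x$ and a concrete clock $y$, keeping $(x,y)=(K-D,0)$ between transitions. Initially we reset $y$ when $y=K$. A transition first checks its bounds on $D=K-x$ while $y=0$. It then resets $x$ at a moment when $x-2K$ satisfies the bounds on $D'-D$. At this moment $y=K+D'$, which lies in $[0,2K]$ for every permitted $D'$. Conditions on the parameters alone are checked against $x$ while $x=0$. Finally, when $y=2K$, the transition checks its bounds on $D'=K-x$ and resets $y$.
\end{proof}

\section{Conclusion}
\label{sec:con}
We have determined how many concrete clocks a one-one PTA with a rational parameter can have before synthesis becomes unsolvable. With one concrete clock, the feasible region is a computable regular language. With two, emptiness is undecidable, even for two periodic clocks and one timer. On the generic valuations of a bounded box, one parametric and two concrete clocks define the same regions as arbitrary PTAs.

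Some questions remain. We have not determined the complexity of the case of two clocks and one parameter. Also, Theorem~\ref{th:main} and our reduction for type $(1,1,2)$ use linear expressions. We do not know whether these two results hold when a clock may be compared only with a constant or with a single parameter.

\end{document}
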